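# From Spare Dimensions to Hidden Factors: A Square-Root Law for Identifying Controllable State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-Controllable Factorization (ACF) learns state variables by fitting a sum of one-dimensional energies to the contrast between each action and a no-op. Its guarantee assumes that the learned energies are sparse and that the encoder has exactly one output per factor. We determine what survives without these two assumptions, for smooth embeddings that fit the contrasts exactly and actions that affect one factor at a time.

Suppose that the action effects on factor $j$ have rank $m_j\ge2$. Hiding a set of factors, so that no latent represents any of them, requires at least $\frac19\sum_j\sqrt{m_j-1}$ spare latent dimensions. When the effects are polynomials of degree at most $m_j$, we show that $1+2\sum_j\sqrt{m_j-1}$ suffice. The largest rank of a single factor that $k$ spare dimensions can hide is exactly $\binom{k+2}{2}$. For generic effects the cost is linear: $\sum_j(m_j-1)$ spare dimensions are necessary, and they suffice if each factor has an effect with nonvanishing derivative.

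## 1 Introduction

A factored state representation can make reinforcement learning exponentially cheaper (Kearns and Koller, 1999), but an agent that sees only pixels must first find the factors. Rodriguez-Sanchez, Allen and Konidaris (2025) propose ACF for this purpose. They prove that it identifies the independently controllable factors if the learned solution is sparse, and conjecture that its ratio loss encourages sparsity.

Their proof takes the latent dimension $d$ to equal the number of factors $K$. An agent rarely knows $K$, and their own FourRooms experiment uses five latents for three factors. When $d=K$, nonlinear ICA offers a substitute for sparsity: two sufficiently different effects per factor force identification (Hyvärinen et al., 2019). The natural improvement of the ACF theorem would use this substitute and allow $d>K$.

We show how far that improvement can go. Varied effects can still replace sparsity, but in the worst case the variety needed grows quadratically with $k=d-K$. Polynomial log-densities already require quadratic growth. The cause is Abel's addition theorem, which lets a nonlinear encoder represent order $k^2$ functions of a factor without representing the factor.

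**Contributions** All results concern smooth embeddings that fit the action contrasts exactly. First, we prove a lower bound on the spare dimensions needed to hide any set of factors of rank at least two, and match it up to a constant for polynomial effects. Second, we give the exact worst-case threshold for one factor. Third, we prove a sharp linear bound for generic effects. Finally, we construct a model that ties the ground truth on ACF's noiseless losses, while all factors but one have arbitrarily small $R^2$ from every latent.

## 2 Background

**Factored dynamics** The state space is $\mathcal S=(-1,1)^K$ with $K\ge2$. Transitions have densities
$$T(s'\mid s,a)=\prod_{j=1}^K T_j(s_j'\mid s,a),$$
which are positive and smooth ($C^\infty$) in $s'$. There is a no-op action $a_0$. Relative to $a_0$, each action changes at most one $T_j$, and which one may depend on $s$. The agent observes $o(s)$ for an unknown map $o$.

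**ACF** The learner chooses an encoder $f$ and energies $E_i(z_i',a,z)$ for $i\in[d]$. We write $h=f\circ o:\mathcal S\to\mathbb R^d$ and also call $h$ the encoder. We assume that $h$ is a smooth embedding and that each energy is smooth in its first argument. The identifiability proof for ACF starts from the identity
$$\log\frac{T(s'\mid s,a)}{T(s'\mid s,a_0)}=\sum_{i=1}^d\big[E_i(z_i',a,z)-E_i(z_i',a_0,z)\big]+C(s,a),\tag{1}$$
where $z=h(s)$ and $z'=h(s')$. It then assumes *sparsity*: at most one bracket has a nonzero derivative. We keep (1), drop sparsity, and allow $k=d-K\ge0$ *spare dimensions*.

## 3 Hiding Controllable Factors

Picture two coupled oscillators, each with a dial for its stiffness. An agent that can turn either dial ought to learn the two settings $x$ and $y$. Suppose that its encoder instead reports $y$ and the two resonances, given by the eigenvalues $u_\pm$ of $\left(\begin{smallmatrix}x&1\\1&y\end{smallmatrix}\right)$. Then
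$$x=u_++u_--y,\qquad x^2=u_+^2+u_-^2-y^2-2,\qquad x^3=(u_+^3-3u_+)+(u_-^3-3u_-)-y^3 .$$
Every cubic log-ratio in $x$ is therefore a sum of energies, although no latent represents $x$. One spare dimension has absorbed three independent effects.

### 3.1 Problem Formulation

**Effects** An *effect* on factor $j$ is a function
$$t\mapsto\log\frac{T_j(t\mid s,a)}{T_j(t\mid s,a_0)}.$$
Let $V_j$ be the span of the constants and all effects on $j$. Factor $j$ has *rank* at least $m$ if $V_j$ contains $m$ functions whose derivatives are linearly independent on every interval. For analytic effects the rank is $\dim V_j-1$. Rank can come from several actions, or from one action whose effect varies with the state.

**Exact encoders** A function on $\mathcal S$ is *additive* if it equals $\sum_i\gamma_i(h_i(s))$ for smooth $\gamma_i$. The encoder is *exact* if some energies satisfy (1). This holds if and only if $g(s_j)$ is additive for every $j$ and every $g\in V_j$. One direction follows from linearity. For the other, set the no-op energies to zero and use the injectivity of $h$.

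**Identification** Latent $i$ *reads* factor $j$ at $p\in\mathcal S$ if, near $p$, $h_i$ is a function of $s_j$ alone with nonzero derivative. A factor is *identified* if it is read at a dense set of points. A set $J$ of factors is *hidden* if there is a nonempty open set on which none of them is read.

Each single factor is thus either identified or hidden. For analytic $h$, a factor is identified exactly when one latent is a nonconstant function of that factor alone on all of $\mathcal S$. For $k=0$, identifying every factor is the same as recovering the state up to permutation and factor-wise diffeomorphisms.

### 3.2 Identifiability

Our main result gives the cost of hiding several factors at once.

**Theorem 3.1 (Square-Root Law).** *Let $\emptyset\ne J\subseteq[K]$, let $m_j\ge2$ be integers, and put $\Sigma=\sum_{j\in J}\sqrt{m_j-1}$.*

1. *If each $j\in J$ has rank at least $m_j$, then every exact encoder that hides $J$ has $k\ge\Sigma/9$.*
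2. *If the effects on each $j\in J$ are polynomials of degree at most $m_j$, then some analytic exact encoder with $k\le1+2\Sigma$ hides $J$ on all of $\mathcal S$.*

When each $V_j$ consists of all polynomials of degree at most $m_j$, both parts apply and the cost is $\Theta(\Sigma)$. The constants do not depend on $K$ or on the ranks. Sharing spare dimensions among factors can therefore improve on our construction by at most a constant factor.

Part 1 is also a guarantee. If all factors have rank at least $m\ge2$, then at most $9k/\sqrt{m-1}$ can be hidden together. For one factor, the threshold can be found exactly.

**Theorem 3.2 (Worst-Case Threshold).** *Every exact encoder with $k$ spare dimensions identifies every factor of rank greater than $\binom{k+2}{2}$. Conversely, for all $K\ge2$ and $k\ge0$, there are dynamics in which every factor has rank $\binom{k+2}{2}$ and an analytic exact encoder with $k$ spare dimensions hides one factor on all of $\mathcal S$.*

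These examples use algebraic identities among the effects. Call $g_1,\dots,g_m$ *differentially independent* if no nonzero rational polynomial in $t$ and finitely many of the $g_r^{(n)}(t)$, $n\ge0$, vanishes on an interval.

This property is generic. It holds almost surely whenever every finite set of these derivatives has a joint density at each rational point, as for independent Gaussian processes with squared-exponential kernel. Indeed, there are countably many rational polynomials, and each stays nonzero when $t$ is fixed at any but finitely many values.

**Theorem 3.3 (Generic Threshold).** *Suppose that, for each $j\in J$, the space $V_j$ contains $m_j\ge1$ differentially independent functions $g_{j,1},\dots,g_{j,m_j}$. Then every exact encoder that hides $J$ has*
$$k\ \ge\ \sum_{j\in J}(m_j-1).$$
*Equality is attained if, for each $j\in J$, these functions and the constants span $V_j$, and some function in $V_j$ has nowhere-vanishing derivative.*

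Only the dynamics are generic here. The encoder may be any smooth embedding, chosen after the dynamics are known.

The proofs are in Appendix A. At the width used for FourRooms, $k=2$, they show that rank 4 guarantees identification generically, while rank 7 is needed in the worst case.

## 4 Evaluation

Our definition of hiding would count even a slight mixing of factors. We now evaluate one example in closed form, using ACF's own losses and metric, to show that the failure can be almost complete.

**Proposition 4.1.** *Let $K\ge2$, $m\ge1$ and $\varepsilon>0$. There are analytic dynamics with a no-op and one action per factor, in which every factor has rank $m$ and the uniform law is stationary under every action. They admit an analytic encoder with $k\le2(K-1)\sqrt{2m-1}$ and energies such that:*

1. *$\sum_iE_i(h_i(s'),a,h(s))=\log T(s'\mid s,a)$ for all $s,a,s'$;*
2. *under the uniform law, every regressor from a single latent to any of $s_1,\dots,s_{K-1}$ has $R^2\le\varepsilon$.*

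**Losses** Collect stationary data with a uniformly random policy, and omit the noise that ACF adds to its latents. The forward, inverse and ratio losses depend only on the summed energy. By part 1, each takes the same value on this model as on the ground-truth model.

The inverse loss is globally minimized, since the model gives the true action posterior. The forward loss is also globally minimized, since the negatives are uniform and so $\log T$ is an optimal InfoNCE critic (van den Oord et al., 2018).

**Factorization** By part 2, the $R^2$ matrix is almost zero for $K-1$ of the $K$ factors. The noiseless objective cannot distinguish this model from the ground truth. A preference could still come from noise, weight decay or the optimizer.

## 5 Related Works

**Identifiability from actions** Hyvärinen et al. (2019) identify $K$ sources with an additive contrastive model and $2K+1$ values of an auxiliary variable. Liu et al. (2026) use a condition of the same kind for action-conditioned world models. Lachapelle et al. (2022) and Varıcı et al. (2024) use sparsity and interventions, and are the closest predecessors of the ACF theorem. These results take $d=K$.

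**Overcomplete representations** Teh et al. (2003) study additive energies with more features than inputs. Khemakhem et al. (2020) prove identifiability of overcomplete features when the energy is linear in them. Zhou and Klindt (2026) allow excess width with a linear readout, and obtain axis alignment at exact width. The equality case of Theorem 3.3 is the linear ambiguity familiar from this work. Our necessary conditions allow an arbitrary smooth energy on each latent. We know of no earlier sharp trade-off between width and variability for such models.

**Web geometry** An identity $\sum_i\gamma_i(h_i)=0$ is called an *abelian relation* (Pereira and Pirio, 2015). Bol (1932) bounded the number of independent relations in the plane, and Abel's theorem shows that his bound is attained. Theorem 3.2 adapts these two classical facts. Lemma A.1 is a case of Abel's theorem, and its polynomial basis resembles that of Paterson and Stockmeyer (1973). Gyotoku (2026) applies Bol's bound to independence-preserving planar maps, which corresponds to $K=d=2$.

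Counting relations by leading Taylor terms and separating points by hyperplanes are also classical (Chern and Griffiths, 1978). Nagel and Trok (2020) combine hyperplane separation with partitions into independent sets. The Chern–Griffiths bound assumes general position, which a learned encoder need not satisfy. The new step in Theorem 3.1 is to count modulo subspaces crowded with latents, at every level of crowding, and then combine the counts.

Abel's elimination method gives differential equations whose coefficients depend on the web (Pirio, 2006; Fazoli and Pereira, 2026). For Theorem 3.3 we need to remove that dependence. We do so by applying elimination to Kähler differentials, a tool we take from Ax (1971) and Rosenlicht (1976).

## 6 Conclusion

Varied action effects can replace both the sparsity assumption and knowledge of the number of factors. With $k$ spare dimensions, the required rank is $k+2$ generically and $\binom{k+2}2+1$ in the worst case. For many factors, the worst case obeys a square-root law, whose best constants remain open.

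Our guarantees need exact fit and smoothness. Some regularity is unavoidable: Kolmogorov (1957) gives five continuous coordinates in which every continuous function on a closed square is a sum of continuous one-variable functions. Stability under approximate fit is a natural next question.

## Appendix A: Theoretical Results

### A.1 Chord Encoders

Let $r\in\{1,2\}$, and let $P$ be a real polynomial of degree $n\ge2$ with $n$ simple real roots, where $rn\ge3$. Put $c_1=0$. If $r=2$, choose $c_2\ne0$ so small that $P+c_2$ also has $n$ simple real roots.

Fix distinct roots $x_0,y_0$ of $P$. For $(x,y)$ near $(x_0,y_0)$, let $L$ be the affine function that agrees with $P$ at $x$ and $y$, and set
$$Q=\prod_{\nu=1}^r(P+c_\nu-L).$$
At the base point $L=0$, and $Q$ has $rn$ simple real roots. On a small rectangle its roots are therefore analytic functions $t_1=x$, $t_2=y$, $t_3(x,y),\dots,t_{rn}(x,y)$.

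**Lemma A.1.** *On a small enough rectangle:*

1. *both partial derivatives of $t_i$ are nowhere zero for $i\ge3$;*
2. *for integers $\alpha,\beta\ge0$ with $\alpha+\beta\le rn-3$, the function $G_{\alpha\beta}(x)=\int_0^x t^\alpha P(t)^\beta\,dt$ is a sum of univariate polynomials in $t_2,\dots,t_{rn}$.*

*Proof.* Each root satisfies $P(t_i)+c(i)=L(t_i)$, where $c(i)$ is one of the $c_\nu$. Let a dot denote $\partial_x$ or $\partial_y$, acting on the coefficients in the case of $L$. Then
$$(P-L)'(t_i)\,\dot t_i=\dot L(t_i).\tag{2}$$

Take $\partial_x$ at the base point. The cases $i=1,2$ give $\dot L(x_0)=P'(x_0)\ne0$ and $\dot L(y_0)=0$. So the affine function $\dot L$ vanishes only at $y_0$, and $\dot t_i\ne0$ for $i\ge3$. The same argument applies to $\partial_y$, and continuity gives part 1.

For part 2, note that $Q'(t_i)=w_i(P-L)'(t_i)$ with a constant $w_i$, equal to $1$ if $r=1$ and to $\pm c_2$ if $r=2$. By (2),
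$$\sum_i w_i^{-1}\,t_i^\alpha\,(P(t_i)+c(i))^\beta\,\dot t_i=\sum_i\frac{t_i^\alpha L(t_i)^\beta\dot L(t_i)}{Q'(t_i)}=0 .$$
The last sum is the sum of the residues of $t^\alpha L^\beta\dot L/Q$. It vanishes because the numerator has degree at most $\deg Q-2$. Hence
$$\sum_iw_i^{-1}\int_0^{t_i}t^\alpha(P(t)+c(i))^\beta\,dt$$
is constant. Its first term is $w_1^{-1}G_{\alpha\beta}(x)$. ∎

**The encoder** Given $J$, choose data $(P,r,n)=(P_j,r_j,n_j)$ as above for each $j\in J$. If $J\ne[K]$, put $\bar s=s_l$ for one fixed $l\notin J$. If $J=[K]$, put $\bar s=\frac1K\sum_l s_l$. The latents are:

- $s_l$ for every $l\notin J$;
- $\bar s$, if $J=[K]$;
- for each $j\in J$, the *chord latents* $t_i(x_0+\eta s_j,\ y_0+\theta\bar s)$ with $3\le i\le r_jn_j$.

Fix $\theta>0$ small, and then take any sufficiently small $\eta>0$.

By Lemma A.1(1), every chord latent has at least two nonzero partial derivatives at every point. So does $\bar s$ when $J=[K]$. Thus $J$ is hidden on all of $\mathcal S$. Since $\bar s$ is a latent and $\partial_xt_3\ne0$, each $s_j$ can be recovered smoothly from the latents. So $h$ is an analytic embedding, with
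$$k=\sum_{j\in J}(r_jn_j-3)+\mathbf 1\{J=[K]\}.\tag{3}$$
All smooth functions of $s_l$ are additive for $l\notin J$. For $j\in J$, the functions $G_{\alpha\beta}(x_0+\eta s_j)$ of Lemma A.1(2) are additive.

*Proof of Theorem 3.1(2).* Take $r_j=2$, and let $n=n_j$ be the least positive integer with $n^2-1\ge m_j$. Every pair $0\le\alpha,\beta\le n-1$ other than $(n-1,n-1)$ has $\alpha+\beta\le2n-3$. The corresponding degrees $\deg G_{\alpha\beta}=\alpha+n\beta+1$ run through $1,\dots,n^2-1$. So every polynomial in $s_j$ of degree at most $m_j$ is additive, and $h$ is exact.

Minimality gives $(n-1)^2\le m_j$. Since $m_j\ge2$,
$$2n-3\le2\sqrt{m_j}-1\le2\sqrt{m_j-1}.$$
Now apply (3). ∎

*Proof of the converse in Theorem 3.2.* Take $J=\{1\}$, $r=1$ and $n=k+3$. There are $\binom{k+2}2$ pairs with $\alpha+\beta\le k$. Their polynomials $G_{\alpha\beta}$ have distinct positive degrees, because $\alpha<n$.

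Let the no-op density be uniform. For each factor $j$ and each pair, include an action that makes $T_j(t\mid s,a)$ proportional to $\exp G_{\alpha\beta}(x_0+\eta t)$. Every factor then has rank $\binom{k+2}2$. The chord encoder is exact and has $k$ spare dimensions. ∎

*Proof of Proposition 4.1.* Let $\varphi(u)\propto\exp(-u^{2m})$ be a density on $\mathbb R$, and put $N(u)=\int_{-1}^1\varphi(t-u)\,dt$. Then $N/2$ is a positive, even, analytic density. Let $\mu:(-1,1)\to\mathbb R$ be the increasing bijection that sends the uniform law to $N/2$. Define
$$T_j(t\mid s,a_0)=\frac{\varphi(t-\mu(s_j))}{N(\mu(s_j))}.$$
Action $a_j$ replaces $\mu(s_j)$ by $-\mu(s_j)$ in this formula. For either sign, averaging over uniform $s_j$ gives $\frac12\int\varphi(t-u)\,du=\frac12$. So the uniform law on $\mathcal S$ is stationary.

The effects are $(t-u)^{2m}-(t+u)^{2m}$ for $u\in\mathbb R$. They span $t,t^3,\dots,t^{2m-1}$, so each factor has rank $m$.

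Use the encoder from the proof of Theorem 3.1(2) with $J=[K-1]$ and degree bound $2m$. Every $\log T_j(\cdot\mid s,a)$ is a polynomial of that degree. Hence $\log T(\cdot\mid s,a)$ is additive, which proves part 1.

For part 2, fix $j<K$. Every latent other than the chord latents of $j$ is independent of $s_j$. Consider a chord latent $z=t_i(x_0+\eta s_j,\ y_0+\theta s_K)$. Since $\partial_yt_i$ is bounded away from zero, the change-of-variables formula shows that the density of $(s_j,z)$ converges almost everywhere to a product density as $\eta\to0$. By Scheffé's lemma it converges in total variation. As $|s_j|\le1$ and $\mathbb Es_j=0$,
$$\operatorname{Var}\big(\mathbb E[s_j\mid z]\big)\le\mathbb E\big|\mathbb E[s_j\mid z]\big|=\sup_{|\psi|\le1}\mathbb E[s_j\psi(z)]\longrightarrow0 .$$
The best $R^2$ is three times this variance. The dynamics do not depend on $\eta$, so a small $\eta$ gives part 2. ∎

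### A.2 Counting Relations

Let an exact encoder hide $J$ on an open set $U$. For each $j\in J$, let $g_{j,1},\dots,g_{j,m_j}\in V_j$ witness rank at least $m_j$.

**Choosing a point** Shrink $U$ so that every subfamily of the differentials $dh_i$ and $ds_j$ has constant rank. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval. We can therefore choose $p\in U$ at which the Wronskian of $g_{j,1}',\dots,g_{j,m_j}'$ is nonzero for every $j\in J$.

Near $p$, a latent with zero differential is constant, and nonconstant latents with parallel differentials are functions of one another. Discard the constant latents and keep one from each parallel class. This preserves additivity near $p$ and does not increase $k$.

Write $\ell_i=dh_i(p)$ and $e_j=ds_j$ for $j\in J$. The $\ell_i$ span the $K$-dimensional space of linear forms. All these forms are pairwise nonparallel: if $\ell_i$ were parallel to $e_j$, constant rank would imply that $h_i$ reads $j$ at $p$.

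Let $W$ be the span of some of the $\ell_i$, possibly zero. Write $\mathrm{Sym}^nW$ for the homogeneous polynomials of degree $n$ in forms from $W$. For a finite set $C$ of linear forms, define
$$\rho_n(C)=\dim\Big\{c\in\mathbb R^C:\sum_{v\in C}c_vv^n\in\mathrm{Sym}^nW\Big\},\qquad\rho(C)=\sum_{n\ge1}\rho_n(C).$$

**Lemma A.2.** *Let $I\subseteq J$ satisfy $e_j\notin W$ for $j\in I$, and let $C=\{e_j:j\in I\}\cup\{\ell_i:\ell_i\notin W\}$. Then $\sum_{j\in I}m_j\le\rho(C)$.*

*Proof.* Subtract constants so that all functions vanish at $p$, and pass to Taylor series there. Choose latents $y=(y_1,\dots,y_b)$ whose differentials form a basis of $W$. By constant rank, every latent with $\ell_i\in W$ is a smooth function of $y$ near $p$.

For $v\in C$, let $w_v$ be the latent or factor with differential $v$. Let $\mathcal A$ be the space of tuples $(\phi_v)_{v\in C}$ of univariate formal series without constant term such that
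$$\sum_v\phi_v(w_v)\in\mathbb R[[y]].$$
For $j\in I$, the additive representation of $g_{j,r}$ gives an element of $\mathcal A$. Its $e_j$-component is the series of $g_{j,r}$, and its other factor components vanish. By the Wronskian condition these elements are independent. Thus $\dim\mathcal A\ge\sum_{j\in I}m_j$.

Let $\mathcal A_n$ consist of the tuples in which all series have order at least $n$. For such a tuple, let $c_v$ be the degree-$n$ coefficient of $\phi_v$. The sum has order at least $n$, and its degree-$n$ part is $\sum_vc_vv^n$. It is also a series in $y$, whose linear parts are independent, so this part lies in $\mathrm{Sym}^nW$.

Hence $\dim(\mathcal A_n/\mathcal A_{n+1})\le\rho_n(C)$. Since $\bigcap_n\mathcal A_n=0$, we get $\dim\mathcal A\le\rho(C)$. ∎

**Lemma A.3.** *Let $H_1,\dots,H_\nu$ be subspaces that do not contain $v$. Suppose that one of them contains $W$ and that their union contains $C$. Then $\rho_n(C\cup\{v\})=\rho_n(C)$ for $n\ge\nu$. Consequently $\rho(C\cup\{v\})\le\rho(C)+\nu-1$.*

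*Proof.* For each $H_q$, choose a directional derivative that annihilates $H_q$ and sends $v$ to $1$. Their product annihilates $\mathrm{Sym}^nW$ and the $n$th powers of the forms in $C$. It does not annihilate $v^n$ when $n\ge\nu$, so $v$ has coefficient zero in every relation of such a degree. In each lower degree, adding one form increases $\rho_n$ by at most one. ∎

We will repeatedly use the following observation.

$(\ast)$ *If $v$ lies in no summand of a direct sum, then the summands are covered by at most two subspaces that miss $v$.*

If $v$ is outside the sum, use the sum. Otherwise, choose a summand in which $v$ has a nonzero component, and use that summand and the sum of the others.

*Proof of the guarantee in Theorem 3.2.* Suppose that factor $j$ is hidden and has rank at least $m_j$. Take $W=0$ and $I=J=\{j\}$. Start with a basis chosen from the $\ell_i$, for which $\rho=0$. Add the remaining forms, of which there are at most $k+1$, one at a time.

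For the $q$th added form, cover the basis by two subspaces using $(\ast)$, and cover the earlier additions by $q-1$ lines. By Lemma A.3, $\rho$ increases by at most $q$. Lemma A.2 gives
$$m_j\le1+2+\dots+(k+1)=\binom{k+2}2.\qquad∎$$

For many factors we need a sharper count for the first basis.

**Lemma A.4.** *Let $B$ be a basis chosen from the $\ell_i$. Suppose that the $e_j$, $j\in I$, are independent modulo $W$. Then $C_0=\{e_j:j\in I\}\cup(B\setminus W)$ satisfies*
$$\rho(C_0)\le\tfrac32\big(|I|+\dim W\big).$$

*Proof.* Put $W^+=W\oplus\bigoplus_{j\in I}\mathbb Re_j$, so that $\dim W^+=|I|+\dim W$.

*Degree one.* The set $C_0$ has at most $|I|+K$ elements and spans the quotient by $W$. Hence $\rho_1(C_0)\le\dim W^+$.

*Degree at least three.* Add the $e_j$ first. Each needs one subspace in Lemma A.3. Then add the forms $v\in B\setminus W$. The span of $B\setminus\{v\}$ covers the other basis elements, and $(\ast)$ covers $W$ and the $e_j$ with two more subspaces. Thus $\rho_n(C_0)=0$ for $n\ge3$.

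*Degree two.* Let $\mathcal R$ be the space of pairs $(c,\lambda)$ such that
$$\sum_{v\in B\setminus W}c_vv^2=\sum_{j\in I}\lambda_je_j^2+q\quad\text{for some }q\in\mathrm{Sym}^2W .$$
Its dimension is $\rho_2=\rho_2(C_0)$. Taking the span of the first derivatives of each side gives
$$\operatorname{span}\{v:c_v\ne0\}=\operatorname{span}\{e_j:\lambda_j\ne0\}\oplus W'\tag{4}$$
for some $W'\subseteq W$. If $\lambda=0$, then (4) forces $c=0$. So the coordinates $\lambda_j$ span the dual of $\mathcal R$. Choose a basis $\lambda_{j_1},\dots,\lambda_{j_{\rho_2}}$ from among them.

Let $S_r\subseteq B$ be the support of $e_{j_r}$ in the basis $B$. Since the forms are nonparallel, $|S_r|\ge2$. By (4), whenever $\lambda_{j_r}\ne0$ we have
$$S_r\subseteq\{v:c_v\ne0\}\subseteq W^+.$$
For $v\in S_r$, the kernel of the functional $c_v$ on $\mathcal R$ is therefore contained in that of $\lambda_{j_r}$. So $c_v$ is a nonzero multiple of $\lambda_{j_r}$.

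The chosen functionals are independent, so the sets $S_r$ are disjoint. Their union is an independent subset of $W^+$. Hence $2\rho_2\le\dim W^+$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 3.1(1).* Split the $\ell_i$ greedily into layers. Let $B_1$ be a basis, let $B_2$ be a maximal independent subset of what remains, and continue, with empty layers after exhaustion. Put $b_\tau=|B_\tau|$. These sizes are nonincreasing, and $\sum_{\tau\ge2}b_\tau\le k$.

*Step 1: one inequality per layer.* Fix $\tau\ge2$ and take $W=\operatorname{span}B_\tau$. This subspace contains all layers from $\tau$ onward. Choose a maximal $I\subseteq J$ whose forms $e_j$ are independent modulo $W$. Then $|J\setminus I|\le b_\tau$.

Start from $C_0$ in Lemma A.4 with $B=B_1$. Add the forms of $B_2,\dots,B_{\tau-1}$ that lie outside $W$, in layer order. When adding $v\in B_\sigma$, use:

- two subspaces for $W$ and the $e_j$, by $(\ast)$;
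- two for each of $B_1,\dots,B_{\sigma-1}$, by $(\ast)$;
- one for $B_\sigma\setminus\{v\}$.

This makes at most $2\sigma+1$ subspaces, so $v$ increases $\rho$ by at most $2\sigma$. Lemma A.2 now gives
$$\sum_{j\in I}\big(m_j-\tfrac32\big)\le\tfrac32b_\tau+2\sum_{\sigma=2}^{\tau-1}\sigma b_\sigma\le2\sum_{\sigma=2}^{\tau}\sigma b_\sigma .$$

Number $J$ as $1,\dots,|J|$ so that $x_j=m_j-1$ is nonincreasing. Since $m_j\ge2$, we have $m_j-\frac32\ge x_j/2$. As $I$ omits at most $b_\tau$ indices,
$$\sum_{j>b_\tau}x_j\le4\sum_{\sigma=2}^\tau\sigma b_\sigma\qquad\text{for all }\tau\ge2.\tag{5}$$

*Step 2: combining the layers.* Let $\tau_j=\min\{\tau\ge2:b_\tau<j\}$. Then $\tau_j-2$ counts the layers $\tau\ge2$ with $b_\tau\ge j$. Therefore
$$\sum_j\tau_j\le k+2|J|\le k+2\Sigma .$$
Next use the identity $\sum_{\tau\ge n}\frac1{\tau(\tau+1)}=\frac1n$ twice, together with (5):
$$\sum_j\frac{x_j}{\tau_j}=\sum_{\tau\ge2}\frac1{\tau(\tau+1)}\sum_{j>b_\tau}x_j\le4\sum_{\sigma\ge2}\sigma b_\sigma\sum_{\tau\ge\sigma}\frac1{\tau(\tau+1)}\le4k .$$
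By Cauchy–Schwarz,
$$\Sigma^2\le\Big(\sum_j\frac{x_j}{\tau_j}\Big)\Big(\sum_j\tau_j\Big)\le4k(k+2\Sigma).$$
Thus $\Sigma\le(4+2\sqrt5)\,k\le9k$. ∎

### A.3 Generic Effects

We use two standard facts about Kähler differentials (Ax, 1971; Rosenlicht, 1976). Let $F\supseteq F_0$ be fields of characteristic zero, and let $\delta:F\to\Omega_{F/F_0}$ be the universal derivation that vanishes on $F_0$.

1. Elements of $F$ are algebraically independent over $F_0$ if and only if their images under $\delta$ are linearly independent over $F$.
2. A derivation $\partial$ of $F$ that preserves $F_0$ acts additively on $\Omega_{F/F_0}$ by $\partial(u\,\delta v)=(\partial u)\,\delta v+u\,\delta(\partial v)$.

*Proof of the bound in Theorem 3.3.* Let $J$ be hidden on $U$, and put $M=\sum_{j\in J}m_j$. Exactness gives $M$ identities, indexed by $\alpha=(j,r)$:
$$g_\alpha(s_j)=\sum_{i=1}^d\gamma_{\alpha i}(h_i(s)).\tag{6}$$
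We will show that the matrix $\Gamma=(\gamma_{\alpha i}'(h_i))$ has rank $M$.

*Step 1: a field of germs.* Let $R$ be the $\mathbb Q$-algebra of functions on $U$ generated by the coordinates $s_l$, the $h_i$ and all their partial derivatives, and all $g_\alpha^{(n)}(s_j)$ and $\gamma_{\alpha i}^{(n)}(h_i)$. It is countable and closed under each $\partial_l$.

The boundary of the zero set of a continuous function is nowhere dense. By Baire's theorem, some $p\in U$ lies on no such boundary for any element of $R$. An element of $R$ that vanishes at $p$ then vanishes near $p$. So the germs at $p$ form an integral domain. Let $F$ be its fraction field, and let $F_0=\mathbb Q(s_1,\dots,s_K)$.

*Step 2: linearization.* For each function $\gamma(w)$ occurring on either side of (6), where $w$ is a latent or a factor, define
$$[\gamma]_n=\delta\big(\gamma^{(n)}(w)\big)-\gamma^{(n+1)}(w)\,\delta w,\qquad n\ge0.$$
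Fact 2 and the chain rule give $\partial_l[\gamma]_n=(\partial_lw)[\gamma]_{n+1}$. For $X=\sum_lX_l\partial_l$ with $X_l\in F$, define $X\omega=\sum_lX_l\,\partial_l\omega$. This action satisfies the Leibniz rule, and
$$X[\gamma]_n=(Xw)\,[\gamma]_{n+1}.\tag{7}$$
Let $N_w$ be the $F$-span of all the $[\gamma]_n$ attached to $w$. It is stable under every such $X$.

For $j\in J$, the germs $g_{j,r}^{(n)}(s_j)$ are algebraically independent over $F_0$. Otherwise, clearing denominators and comparing coefficients of monomials in the other coordinates would contradict differential independence. Since $\delta s_j=0$, Fact 1 shows that the $[g_{j,r}]_n$ form a basis of $N_{s_j}$.

If $Xs_j=1$, then by (7), $X$ raises the largest index $n$ in any nonzero element of $N_{s_j}$ by exactly one. Therefore every operator
$$D=X^q+u_{q-1}X^{q-1}+\dots+u_0,\qquad u_i\in F,\tag{8}$$
is injective on $N_{s_j}$.

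*Step 3: elimination.* We claim that if $\sum_w\omega_w=0$ with $\omega_w\in N_w$, then $\omega_{s_j}=0$ for each $j\in J$.

Fix $j$ and take a counterexample with the fewest nonzero terms. It has a second nonzero term $\omega_w$. The vector $\nabla s_j$ is not an $F$-multiple of $\nabla w$. This is clear if $w$ is another factor. If $w$ is a latent, it would otherwise read $j$ at $p$. Hence there is an $X$ with $Xw=0$ and $Xs_j=1$.

By (7), all the $X^q\omega_w$ lie in the span of the finitely many $[\gamma]_n$ that occur in $\omega_w$. So some operator $D$ of the form (8) annihilates $\omega_w$. Applying $D$ to the relation leaves fewer nonzero terms, and $D\omega_{s_j}\ne0$. This contradicts minimality and proves the claim.

*Step 4: the rank.* Applying $\delta$ to (6) gives
$$[g_\alpha]_0-\sum_i[\gamma_{\alpha i}]_0=\sum_i\Gamma_{\alpha i}\,\delta h_i .$$
Suppose that $\xi\in F^M$ satisfies $\xi^\top\Gamma=0$. Multiply by $\xi_\alpha$ and sum over $\alpha$. Step 3 gives $\sum_r\xi_{j,r}[g_{j,r}]_0=0$ for every $j\in J$, so $\xi=0$. Thus $\Gamma$ has rank $M$ over $F$.

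For $l\notin J$, differentiating (6) gives $\Gamma\,\partial_lh=0$. These $K-|J|$ vectors are independent over $F$ because $h$ is an immersion. Hence
$$M\le d-(K-|J|)=k+|J|,$$
which is the stated bound. ∎

*Proof that equality is attained.* Put
$$y=\sum_{j\in J}\sum_{r=1}^{m_j}g_{j,r}(s_j)+\sum_{l\notin J}s_l .$$
Use the latents $z_{j,r}=g_{j,r}(s_j)+y$ for $j\in J$, and $z_l=s_l$ for $l\notin J$. There are $K+\sum_{j\in J}(m_j-1)$ of them, and their sum is $(M+1)y$.

Every $g(s_j)$ with $j\in J$ and $g\in V_j$ is therefore an affine function of the latents, so the encoder is exact. Choosing $g$ with nowhere-vanishing derivative recovers $s_j$ smoothly, so the encoder is an embedding.

Finally, each partial derivative of $z_{j,r}$ is either $1$ or a combination of the derivatives $g_{l,1}',\dots,g_{l,m_l}'$ with positive integer coefficients. By differential independence, none vanishes on an open set. Since $K\ge2$, no $z_{j,r}$ reads a factor at any point. Thus $J$ is hidden on all of $\mathcal S$. ∎
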